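\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ELPP}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\ELH}{\ensuremath{\mathcal{ELH}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inft}{\mathsf{infected}}
\renewcommand{\emptyset}{\varnothing}

\title{A Dichotomy for the Lower Probability and the Bag Resilience\\ of Unions of Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
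\maketitle

\begin{abstract}
Linear constraints on the probability of assertions, with no independence assumption, give a query a tight lower probability. Computing it is dual to computing the resilience of the query, the least weight of facts whose deletion makes the query false. We classify both problems for every fixed Boolean union of conjunctive queries without constants. Either a linear program of polynomial size solves them, or both are NP-hard and resilience has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Arities and self-joins are unrestricted, and one can decide which case applies. This settles the dichotomy problem for the resilience of such queries under bag semantics. The dichotomy also holds for queries mediated by an ELH ontology, where the probabilistic constraints are required to be lower bounds on nonnegative combinations.
\end{abstract}

\section{Introduction}

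The description logic \ELPP\ becomes NP-complete when it is extended with linear constraints on the probability of axioms \citep{Fin19}. That work ends by proposing a search for tractable fragments. A natural way to obtain fragments is to fix the terminology and the question asked, and to let only the probabilistic assertions vary. For independent facts, this led to the dichotomy of \citet{DS12} for unions of conjunctive queries (UCQs). In this work we prove a dichotomy for the semantics in which nothing is assumed about correlations.

\begin{example}\label{ex:chain}
A hospital gives probability $1/2$ to each of the assertions $\inft(a,b)$, $\inft(b,c)$ and $\inft(c,a)$. It asks whether there was a chain of two transmissions, $\exists x,y,z\,(\inft(x,y)\wedge\inft(y,z))$. A world without such a chain contains at most one of the three assertions. So if a chain has probability $\theta$, then $3/2\le(1-\theta)+3\theta$, that is, $\theta\ge1/4$. The bound is attained by giving probability $1/4$ to each single assertion and to the set of all three.
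\end{example}

The bound in the example comes from a deletion problem: two of the three facts have to be removed to destroy every chain. The least weight that has to be removed is called the \emph{resilience} of the query. Weights are the same as multiplicities of facts, so one speaks of \emph{bag semantics}.

The complexity of resilience has been studied for a decade. \citet{FGIM15,FGIM20} classified the conjunctive queries without self-joins, and some with self-joins, when all weights are 1. \citet{MG23} classified the queries without self-joins under bag semantics and proposed linear programming as a uniform algorithm. \citet{BSL24} expressed bag resilience as a valued constraint satisfaction problem, in general over an infinite domain. They obtained a dichotomy for incidence-acyclic UCQs, in which two atoms share at most one variable, and for two-way regular path queries; see also \citet{AGMM25}. For arbitrary UCQs they gave a tractability condition and a hardness condition, and left the dichotomy as a conjecture. \citet{BS26} proved it for signatures with a single binary relation.

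We prove the dichotomy for all UCQs without constants, with a decidable criterion and a single algorithm. We also prove it for UCQs mediated by a CBox in \ELH, which is \ELPP\ without $\bot$, nominals and role compositions. The probabilistic extension problem has the same classification, with monotone constraints when a CBox is present.

Cyclic queries turn out to be always hard. For the others we label tuples of the database by finitely many types, an idea also present in \citet{BSL24}, and relax the labelling problem to a linear program. The main work is to turn an integrality gap into NP-hardness. The algebraic theory of valued constraints supplies gadgets, but these need several independent copies of the \emph{same} tuple, which a database does not have. We separate the copies by a weighted, higher-dimensional analogue of the sparse incomparability lemma used by \citet{FV98}. For this reduction to be deterministic the gadgets must be glued with bounded degree. We achieve this by choosing a gap in which as many elements as possible are frozen.

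Section~\ref{sec:prelim} fixes notation and quotes the results we use. Section~\ref{sec:queries} states the dichotomy, treats cyclic queries and presents the linear program. Section~\ref{sec:gap} derives hardness from a gap, and Section~\ref{sec:decide} shows how to recognise the tractable queries. Section~\ref{sec:ext} solves the extension problem, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix a finite signature of relation names with arities between 1 and $r$. A \emph{database}, or ABox, is a finite set of facts $R(a_1,\dots,a_k)$. A Boolean \emph{conjunctive query} (CQ), without constants or equality, is identified with the database of its atoms. It holds in a structure if it has a homomorphism into it. A UCQ is a finite disjunction of CQs. A database is a \emph{core} if all its endomorphisms are automorphisms. It is \emph{acyclic} if its facts can be arranged in a \emph{join tree}, a tree in which the facts containing any given element form a subtree. If it is not acyclic, then its Gaifman graph has a chordless cycle of length at least 4, or a clique contained in no fact \citep{BFMY83}.

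Concepts of \ELH\ are built from $\top$ and concept names by $C\sqcap C'$ and $\exists R.C$. A CBox is a finite set of inclusions $C\sqsubseteq C'$ and $R\sqsubseteq R'$. A \emph{query} is a pair $(\C,Q)$, where $Q$ is a UCQ and either $\C=\emptyset$, or $\C$ is an \ELH\ CBox and the signature consists of concept and role names. A database $\A$ is \emph{unsafe} if every model of $\C$ and $\A$ satisfies $Q$, and \emph{safe} otherwise. A database with a homomorphism into a safe one is safe. We assume throughout that the empty database is safe, since otherwise $Q$ is always true.

If $\C=\emptyset$, put $\A^+=\A$. Otherwise, regard $\top$ and the subconcepts of $\C$ as further unary relation names, and let $\A^+$ be the closure of $\A$ under the following rules.
\begin{enumerate}
\item From a fact containing $a$, infer $\top(a)$.
\item From $C_1(a),\dots,C_k(a)$, infer $C(a)$ if $\C\models C_1\sqcap\dots\sqcap C_k\sqsubseteq C$.
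\item From $R(a,b)$, infer $R'(a,b)$ if $\C\models R\sqsubseteq R'$.
\item From $R(a,b)$ and $C(b)$, infer $(\exists R.C)(a)$ if $\exists R.C$ is a subconcept of $\C$.
\end{enumerate}
A homomorphism $\A\to\B$ is also a homomorphism $\A^+\to\B^+$. A \emph{universal model}, which satisfies exactly the entailed UCQs, is obtained by attaching to each element of $\A^+$ a tree that depends only on its concept assertions \citep{BBL05,LTW09}. For the empty database we use that of $\{\top(a)\}$.

A \emph{labelling problem} has variables, each ranging over one of finitely many finite sets called \emph{sorts}. Its constraints have the form $y=\pi(x)$, for $\pi$ in a fixed family of maps between sorts, or $x=d$. Its objective is a nonnegative rational combination of terms $c(x)$, for $c$ in a fixed family of cost functions. The \emph{relaxation} gives each variable a probability distribution. It requires that $\pi$ carry the distribution of $x$ to that of $y$, and that $x$ be concentrated on $d$, respectively.

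An $m$-ary \emph{operation} $g$ consists of a map $\Lambda^m\to\Lambda$ for each sort $\Lambda$, such that these maps commute with every $\pi$ and $g(d,\dots,d)=d$. It is \emph{cyclic} if it is invariant under cyclic shifts of its arguments. A distribution $\omega$ on $m$-ary operations is \emph{improving} if, for every cost function $c$ and all $d_1,\dots,d_m$ in its sort,
\[
\mathbb{E}_{g\sim\omega}\,c(g(d_1,\dots,d_m))\le\tfrac1m\textstyle\sum_i c(d_i).
\]

\begin{theorem}[\citealp{KKR17}]\label{th:kkr}
Suppose there is an improving distribution on cyclic operations of some arity $m\ge2$. If a solution of the relaxation gives positive mass only to values that the variable takes in some feasible assignment, then its cost is at least the optimum of the labelling problem.
\end{theorem}

The original statement is for a single domain. It says that a cyclic fractional polymorphism makes the basic linear program exact once each variable is restricted to its feasible values. To obtain our form, take the product of the sorts as the domain and let each variable use one coordinate.

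\begin{theorem}[\citealp{BJ01,BK12}]\label{th:cyclic}
A finite idempotent algebra either has a cyclic term operation of arity at least 2, or has a subalgebra with a homomorphism onto a two-element algebra whose operations are all projections.
\end{theorem}

We use two consequences of the PCP theorem. Vertex cover in cubic graphs is NP-hard to approximate within some factor greater than 1 \citep{AK00}. For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\gamma$ of the clauses. This holds even if each clause has three distinct variables and each variable occurs five times \citep{Fei98}.

\section{Queries under Probabilistic Constraints}\label{sec:queries}

\subsection{The Extension and Resilience Problems}

Following \citet{Fin19}, a \emph{PBox} is a finite set of rational constraints $\sum_f b_f\,P(f)\bowtie b$, with $\bowtie\ \in\{\le,\ge,=\}$. Here $f$ ranges over facts. A \emph{model} is a probability distribution on finitely many models of $\C$ that satisfies these constraints. If $\C=\emptyset$, every PBox is \emph{admissible}. Otherwise a PBox is admissible if it uses only $\ge$ and all $b_f$ are nonnegative.

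\begin{definition}
Fix a query $(\C,Q)$. The \emph{extension problem} is to compute, given an admissible PBox, the least value of $P(Q)$ in a model, or to report that there is no model. This value is the \emph{lower probability} of $Q$. The \emph{resilience problem} is to compute, given a database with nonnegative integer weights, the least weight of a set of facts whose deletion leaves a safe database.
\end{definition}

Call a query \emph{hard} if, for some $\varepsilon>0$, its resilience is NP-hard to approximate within a factor $1+\varepsilon$, even with weights written in unary. Our main result is the following.

\begin{theorem}\label{th:main}
Let $Q$ be a Boolean UCQ without constants, and let $\C$ be empty or an \ELH\ CBox that does not entail $Q$. Then one of the following holds.
\begin{enumerate}
\item[(i)] The resilience problem, with binary weights, and the extension problem for admissible PBoxes are solved in polynomial time by linear programming.
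\item[(ii)] The query is hard. It is NP-complete to decide whether the resilience is at most a given number, and to decide whether an admissible PBox gives lower probability 0.
\end{enumerate}
For $\C=\emptyset$ there is an algorithm that, given $Q$, names a case that holds.
\end{theorem}

In reductions, a fact is made \emph{heavy} by giving it more weight than all the non-heavy facts together. If the heavy facts form a safe database, no optimal solution deletes one.

We first reduce to connected CQs, as do \citet{BSL24}. By distributivity, $Q$ is equivalent to a conjunction of UCQs $Q_1,\dots,Q_n$ whose disjuncts are connected. By universal models, a database is unsafe for $Q$ iff it is unsafe for every $Q_k$. Discard, one at a time, any $Q_l$ for which there is another $Q_k$ such that every database unsafe for $Q_k$ is unsafe for $Q_l$. Call the remaining $Q_k$ the \emph{factors} of $Q$. The empty database is safe for each factor. The safe databases of a factor are closed under disjoint union, because its disjuncts are connected.

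\begin{lemma}\label{lem:factors}
The resilience of $Q$ is the least resilience of a factor. If a factor is hard, so is $Q$.
\end{lemma}

\begin{proof}
The first claim is immediate. Let $Q_k$ be hard. For each $l\ne k$ there is a database that is unsafe for $Q_l$ and safe for $Q_k$. Add disjoint heavy copies of these to the input. The resilience of $Q$ on the result is that of $Q_k$ on the input.
\end{proof}

From now until Section~\ref{sec:ext}, $Q$ denotes a single factor.

\subsection{Why Not Allow Cycles?}

Let $b$ bound the number of variables in a disjunct of $Q$. A match in the universal model meets the trees of at most $b$ elements. So $\A$ is unsafe iff $\A^+$ has an unsafe restriction to at most $b$ elements, and such a restriction is closed under the rules. Take all unsafe closed databases with at most $b$ elements, and replace each by its core, which is again closed. Keep one copy of each that is minimal in the homomorphism order. We obtain a finite set $Q^+$ of closed cores, none of which maps into another, such that
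\begin{equation}\label{eq:rewrite}
\A\text{ is unsafe}\iff\text{some member of }Q^+\text{ maps into }\A^+.
\end{equation}
For $\C=\emptyset$ this is just the minimisation of $Q$. In particular, safety is decidable in polynomial time.

\begin{lemma}\label{lem:cyclic}
If some $q\in Q^+$ is not acyclic, then the query is hard.
\end{lemma}

\begin{proof}
There are distinct elements $x_1,\dots,x_k$, with $k\ge3$, and facts $\alpha_1,\dots,\alpha_k$ of $q$ such that $\alpha_j$ contains $x_j$ and $x_{j+1}$ and no other $x_i$; indices are taken modulo $k$. This is clear for a chordless cycle. For a minimal clique contained in no fact, take three of its elements, and for each of them a fact covering the rest of the clique.

If $\C=\emptyset$, put $q_0=q$. Otherwise $\alpha_j$ is a role assertion. Choose it with a minimal role among the assertions of $q$ on the same ordered pair, and delete the other assertions on that pair whose role is equivalent. The result $q_0$ satisfies $q_0^+=q$, and no other fact of $q_0$ yields $\alpha_j$ by rule~3.

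Consider a graph with layers $L_1,\dots,L_k$ and weighted edges between $L_j$ and $L_{j+1}$. We build a database by substituting vertices of $L_j$ for $x_j$ in $q_0$, keeping its other elements. The fact $\alpha_j$ gives one fact for each edge between $L_j$ and $L_{j+1}$, with the weight of that edge. Every other fact gives heavy facts, one for each substitution. An assertion with a complex concept is written as the heavy tree that the concept describes, which does not affect entailment.

Let $X$ be a subset containing all the heavy facts. There is a projection $p\colon X^+\to q$. If $X$ is unsafe, some $q'\in Q^+$ has a homomorphism $h$ into $X^+$. Then $q'$ maps into $q$, so $q'=q$ and $ph$ is an automorphism. Composing with its inverse, we may assume that $ph$ is the identity. Each $h(\alpha_j)$ lies in $X$ by the choice of $q_0$, so $X$ retains a cycle with one vertex in each layer. Conversely, such a cycle gives a copy of $q_0$ and makes $X$ unsafe. Thus the resilience is the least weight of edges meeting all these cycles.

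For $k=3$, orient a cubic graph $H$ arbitrarily. For each vertex $v$, create $a_v\in L_1$, $b_v\in L_2$ and an edge $a_vb_v$ of weight 1. For each arc $e=(v,v')$, create $c_e\in L_3$, edges $b_vc_e$ and $c_ea_{v'}$ of weight 1, and heavy edges $a_vc_e$, $a_{v'}b_v$ and $b_{v'}c_e$. The vertex $c_e$ lies in exactly three triangles. They require deleting one of each two consecutive members of
\[
a_vb_v,\quad b_vc_e,\quad c_ea_{v'},\quad a_{v'}b_{v'}.
\]
This is vertex cover in $H$ with every edge subdivided twice, so the optimum is $\mathrm{vc}(H)+|E(H)|$. Since $|E(H)|\le3\,\mathrm{vc}(H)$, it is hard to approximate. For $k>3$, stretch each $c_e$ into a heavy path through $L_3,\dots,L_k$.
\end{proof}

\subsection{A Linear Algebraic View of Resilience}\label{sec:lp}

From now until Section~\ref{sec:ext}, we assume also that all members of $Q^+$ are acyclic. For a finite set $S$ of elements, the \emph{$S$-sum} of some databases is their union after the elements outside $S$ have been renamed apart. Write $\A\sim_S\A'$ if, for every $\B$, the $S$-sum of $\A$ and $\B$ is safe exactly when that of $\A'$ and $\B$ is safe.

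\begin{lemma}\label{lem:regular}
Every unsafe database receives a homomorphism from an unsafe acyclic database. Each relation $\sim_S$ has finitely many classes.
\end{lemma}

\begin{proof}
For $\C=\emptyset$ the first claim is~\eqref{eq:rewrite}. Otherwise, induction on derivations shows that each $C(a)\in\A^+$ is derivable at an element $a'$ of an acyclic database that maps into $\A$ with $a'\mapsto a$. Each role assertion of $\A^+$ follows from one on the same pair in $\A$. Substituting these for the facts of a matched $q\in Q^+$ gives the required database.

For the second claim, record the following for each set $E$ of facts over $S$. First, record the facts over $S$ in $(\A\cup E)^+$. Second, record which subsets of members of $Q^+$, with some variables replaced by elements of $S$, hold in $(\A\cup E)^+$. There are finitely many possible records. The closure of the sum of $\A$ and $\B$ is $(\A\cup E)^+\cup(\B\cup E)^+$, where $E$ is the least set to which neither side adds a fact over $S$. A match in this union splits into two parts whose common variables are sent to $S$. So the two records determine whether the sum is safe.
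\end{proof}

\begin{definition}
A \emph{type} over $S$ is a maximal family of databases all of whose finite $S$-sums are safe. The set of types over $S$ is $D(S)$. For a fact $f$ we write $f\in t$ for $\{f\}\in t$, and we put $c_f(t)=0$ if $f\in t$ and $c_f(t)=1$ otherwise.
\end{definition}

Every safe database lies in some type, since a sum of copies of it maps into it. By maximality, a type is a union of $\sim_S$-classes and is closed under $S$-sums. It also contains every database that maps into one of its members by a homomorphism fixing $S$. So $D(S)$ is finite, and $D(\emptyset)$ has just one element.

Let $\W_t$ be the sum of one representative of each class in $t$ and of all facts over $S$ in $t$. A type containing $\W_t$ contains all of $t$. Hence \emph{$t$ is the only type over $S$ that contains $\W_t$}.

For $T\subseteq S$ and $t\in D(S)$, let $t|_T$ consist of the databases that belong to $t$ after their elements outside $T$ are renamed to avoid $S$. Then $t\subseteq t|_T$, since the renamed copy maps back to the original. The $T$-sums of members of $t|_T$ are safe. If a database avoiding $S\setminus T$ can be added to $t|_T$, then it has a safe $T$-sum with every member of $t$. These sums are also $S$-sums, so the database already belongs to $t$. Therefore $t|_T$ is a type, and it is the only type over $T$ that includes $t$. In particular, restrictions compose.

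Let $\mathcal S$ be a finite family of finite sets that is closed under subsets. A \emph{labelling} of $\mathcal S$ chooses types $\lambda(S)\in D(S)$ with $\lambda(S)|_T=\lambda(T)$ for $T\subseteq S$.

\begin{lemma}\label{lem:glue}
(a) For every labelling $\lambda$, the union of the databases $\W_{\lambda(S)}$, each with fresh elements outside its $S$, is safe.
(b) For every safe $X$ there is a labelling with $X\in\lambda(S)$ for all $S\in\mathcal S$.
\end{lemma}

\begin{proof}
(a) Let $S^*$ consist of $S$ and the elements of its copy of $\W_{\lambda(S)}$. Choose a type $t_S\in D(S^*)$ containing that copy. Then $t_S|_S=\lambda(S)$, so any two types $t_S$ agree on the intersection of their sets $S^*$.

Let $h$ map an acyclic database $Y$ into the union, and root a join tree of $Y$. For each $\alpha\in Y$, choose a copy containing $h(\alpha)$, and write $S^*_\alpha$ and $t_\alpha$ for its set and type. Let $Y_\alpha$ be the subtree at $\alpha$, with the elements of $\alpha$ replaced by their images and all other elements fresh. We show by induction that $Y_\alpha\in t_\alpha$.

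For a child $\beta$, put $I=S^*_\alpha\cap S^*_\beta$. Let $Y'_\beta$ be the subtree at $\beta$ in which only the elements shared with $\alpha$ are replaced by their images. These images lie in $I$, and $Y'_\beta$ maps into $Y_\beta$ fixing $I$. So $Y'_\beta\in t_\beta|_I=t_\alpha|_I$, and hence $Y'_\beta\in t_\alpha$. By the join tree property, $Y_\alpha$ is the $S^*_\alpha$-sum of $\{h(\alpha)\}$ and the $Y'_\beta$. This completes the induction. At the root we find that $Y$ maps into a safe database. By Lemma~\ref{lem:regular} the union is safe.

(b) For each $S$ in turn, choose a type $\lambda(S)$ containing the current database, and add a copy of $\W_{\lambda(S)}$ with fresh elements outside $S$. The final database $X^*$ is safe. Any type over $S$ containing $X^*$ contains $\W_{\lambda(S)}$, so it is $\lambda(S)$. Thus $X^*\in\lambda(S)$ for every $S$. Both $\lambda(S)|_T$ and $\lambda(T)$ contain $X^*$, so they are equal.
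\end{proof}

Given a database $\A$ with weights $w_f$, let $S_f$ be the set of elements of $f$, and let $\mathcal S$ consist of $\emptyset$ and all subsets of the sets $S_f$. Consider the program
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\min & \sum_{f\in\A}w_f\sum_{t\in D(S_f)}c_f(t)\,x_{S_f,t}\\[3pt]
\mbox{subject to} & \sum_{t\in D(S):\ t|_T=t'}x_{S,t}=x_{T,t'} & (T\subseteq S\in\mathcal S,\ t'\in D(T))\\[3pt]
& \sum_{t\in D(S)}x_{S,t}=1,\qquad x\ge0 & (S\in\mathcal S).
\end{array}
\end{equation}
For a fixed query it has $O(|\A|)$ variables. Its integral solutions are the labellings, and by Lemma~\ref{lem:glue} their least cost is the resilience.

\begin{example}
For the query of Example~\ref{ex:chain} there are two types over one element, which make it a sender or a receiver. On each pair $\{a,b\}$, give mass $1/2$ to the type containing $\inft(a,b)$ and $1/2$ to the type containing $\inft(b,a)$. On the triangle with unit weights this costs $3/2$, whereas the resilience is 2. For the query $\exists x,y\,(\inft(x,y)\wedge\inft(y,x))$ there is only one type over one element. The program then splits over pairs and is exact.
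\end{example}

\section{From an Integrality Gap to NP-Hardness}\label{sec:gap}

\subsection{Instances with Parallel Cells}

We need a more liberal kind of input, in which a tuple may have several copies.

\begin{definition}
Let $V$ be a finite set of \emph{colours}. A \emph{complex} $K$ has a finite set $K(S)$ of \emph{cells with support $S$} for each $S\subseteq V$, and $K(\emptyset)$ is a singleton. A cell $a\in K(S)$ has a \emph{face} $a|_T\in K(T)$ for each $T\subseteq S$, with $a|_S=a$ and $(a|_T)|_U=a|_U$. Cells with singleton support are \emph{vertices}. Two distinct cells are \emph{parallel} if they have the same support and the same vertices, and $K$ is \emph{simple} if it has no parallel cells. A \emph{labelling} gives each $a\in K(S)$ a type in $D(S)$, compatibly with faces.

An \emph{instance} is a complex with a labelled subcomplex of \emph{pinned} cells, which includes the empty cell, and with rational weights $w(a,f)\ge0$ for the facts $f$ with $S_f=\supp a$. Its labellings must respect the pins. The cost of $\lambda$ is $\sum w(a,f)\,c_f(\lambda(a))$. We write $W(K)$ for the total weight, $\OPT(K)$ for the least cost, and $\LP(K)$ for the value of the relaxation. The instance has a \emph{gap} if $\LP(K)<\OPT(K)$.
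\end{definition}

Program~\eqref{eq:lp} is the relaxation of an instance whose colours are the elements of $\A$. This section proves the following.

\begin{theorem}\label{th:gap}
If some instance, over any set of colours, has a gap, then the query is hard.
\end{theorem}

We fix a set $V$ over which there is a gap. From now on its size is a constant.

\begin{lemma}\label{lem:extend}
A labelling of a subcomplex that agrees with the pins extends to the whole instance.
\end{lemma}

\begin{proof}
Add the pinned cells, and then the remaining cells in order of the size of their supports. Suppose the proper faces of $a$ are labelled. By Lemma~\ref{lem:glue}(a), the union of their databases $\W_t$ is safe. Any type over $\supp a$ that contains this union has the required restrictions.
\end{proof}

\begin{lemma}\label{lem:real}
A simple instance $K$ with integer weights can be turned, in polynomial time, into a database with resilience $\OPT(K)$ and weights at most $W(K)+1$.
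\end{lemma}

\begin{proof}
Take the vertices as elements. Since $K$ is simple, its cells can be identified with their vertex sets, which form a family closed under subsets. Transfer facts and types from $\supp a$ to the vertices of $a$. Include the weighted facts, and at each cell pinned to $t$ add a heavy copy of $\W_t$. By Lemma~\ref{lem:glue}(a), a labelling gives a safe subset at no greater cost. Conversely, an optimal safe subset contains the heavy facts. The labelling obtained from it by Lemma~\ref{lem:glue}(b) therefore respects the pins, and it has no greater cost.
\end{proof}

For $S\subseteq V$, the \emph{blow-up} $K[S,N]$ has the cells $(a,i)$ with $i\in[N]^{S\cap\supp a}$. Faces are taken in both coordinates, pins are inherited, and the weights of $a$ are divided equally among its copies. A labelling of $K[S,N]$ has a \emph{slice} for each $j\in[N]^S$, namely the labelling of $K$ read from the cells $(a,j|_{S\cap\supp a})$. Its cost is the average cost of its slices. Labellings of $K$ pull back to the blow-up, so a labelling of the blow-up is optimal iff all its slices are.

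\subsection{Choosing a Maximal Root}

For $Z\subseteq V$, call an instance \emph{$Z$-rooted} if every cell whose support does not strictly contain $Z$ is pinned. Every instance is $\emptyset$-rooted. The \emph{star} of a cell $e$ is the set of cells that have $e$ as a face.

\begin{lemma}\label{lem:condition}
Suppose an instance has a gap and all cells whose support does not contain $Z$ are pinned. Then some $Z$-rooted instance has a gap.
\end{lemma}

\begin{proof}
The stars of the cells $e\in K(Z)$ are disjoint, and each face of a cell in a star is in the same star or is pinned. Take an optimal solution of the relaxation. Conditioning all distributions in the star of $e$ on the restriction to $Z$ being a given type preserves the constraints. Choose a type of positive probability for which the cost of the star does not increase, and pin $e$ to it. Do this for each $e$. Adding pins cannot decrease $\OPT$.
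\end{proof}

\emph{Fix a maximal $Z$ for which some $Z$-rooted instance has a gap.} For $d,d'\in D(S)$, write $d\equiv d'$ if $d|_T=d'|_T$ for every $T\subseteq S$ that does not strictly contain $Z$. In a $Z$-rooted instance, the pins confine the label of each cell to one $\equiv$-class. So these instances are labelling problems whose sorts are the $\equiv$-classes, whose maps are the restrictions, and whose cost functions are the $c_f$.

Let $\Ops_m$ be the set of $m$-ary operations that take optimal labellings to optimal labellings, when applied cell by cell, in every $Z$-rooted instance. The union $\Ops$ of these sets contains the projections and is closed under composition.

Let $G_m$ be the $Z$-rooted complex whose cells with support $S$ are the tuples of types $d_1\equiv\dots\equiv d_m$ in $D(S)$. Each diagonal cell $(d,\dots,d)$ is pinned to $d$. The labellings of $G_m$ are exactly the $m$-ary operations. The next two lemmas adapt standard arguments on valued constraints \citep{KTZ15,KO15}.

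\begin{lemma}\label{lem:farkas}
There are weights on $G_m$ for which the set of optimal labellings is $\Ops_m$. There is an improving distribution whose support is $\Ops_m$.
\end{lemma}

\begin{proof}
Let $M$ have a column for each operation $g$ and a row for each cell $\bar d$ and fact $f$ with $S_f=\supp\bar d$. The entry is $c_f(g(\bar d))-\frac1m\sum_ic_f(d_i)$. By the theorem of \citet{Tuc56}, there are rational vectors $\omega,w\ge0$ with
\[
M\omega\le0,\qquad M^{\top}w\ge0,\qquad\omega+M^{\top}w>0.
\]
The entry of $M^\top w$ at $g$ is the cost of $g$ under $w$ minus the average cost of the projections. So the projections are optimal, and all optimal labellings lie in the support of $\omega$. Once normalised, $\omega$ is improving. Its members, applied to optimal labellings, give labellings of expected cost at most $\OPT$, so they all belong to $\Ops_m$. Finally, each $g\in\Ops_m$ is optimal on $G_m$, being the result of applying $g$ to the projections.
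\end{proof}

We equip $G_m$ with these weights.

\begin{lemma}\label{lem:bits}
There are a subset $B$ of a sort, closed under $\Ops$, and a surjection $\kappa\colon B\to\{0,1\}$ with the following property. Every $g\in\Ops_m$ has an index $\xi(g)\in[m]$ such that
\[
\kappa(g(d_1,\dots,d_m))=\kappa(d_{\xi(g)})\qquad\text{for all }d_1,\dots,d_m\in B.
\]
\end{lemma}

\begin{proof}
Suppose $\Ops_m$ contains a cyclic operation, with $m\ge2$. Let $\sigma$ be the cyclic shift. Start with $g$ a projection, and repeatedly replace $g$ by
\[
\bar d\mapsto o\bigl(g(\bar d),g(\sigma\bar d),\dots,g(\sigma^{m-1}\bar d)\bigr),
\]
with $o$ drawn from the distribution of Lemma~\ref{lem:farkas}. For all $\bar d$ and $f$, the expectation of $\frac1m\sum_ic_f(g(\sigma^i\bar d))$ never increases. Almost surely a cyclic $o$ is drawn. Then $g$ becomes cyclic and never changes again. The limit is an improving distribution on cyclic operations. By Lemma~\ref{lem:extend}, every label with positive mass in a solution of the relaxation occurs in some labelling. Theorem~\ref{th:kkr} now shows that no $Z$-rooted instance has a gap, a contradiction.

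Apply Theorem~\ref{th:cyclic} to the product of the sorts, with the operations $\Ops$. It gives a closed subset of a product of sorts and a map $\kappa$ as required. If there are several factors, one can be removed. Either $\kappa$ depends only on the first coordinate, or it takes both values on a fibre of the first coordinate, and this fibre is closed by idempotence.
\end{proof}

Shrink $B$ until no proper subset closed under $\Ops$ carries both values of $\kappa$. Fix $b_0,b_1\in B$ with $\kappa(b_i)=i$. The next lemma is the reason for choosing $Z$ maximal.

\begin{lemma}\label{lem:pivot}
Let $s\in V\setminus Z$. If $g,g'\in\Ops_m$ agree on all cells whose support omits $s$, then $\xi(g)=\xi(g')$.
\end{lemma}

\begin{proof}
Suppose not. By identifying arguments, we may assume that $m=2$, $\xi(g)=1$ and $\xi(g')=2$. In $G_2$, pin every cell whose support omits $s$ to its label under $g$. The optimal labellings of the resulting instance $G$ form the set $\mathcal G$ of members of $\Ops_2$ that agree with $g$ on those cells. By idempotence, applying a member of $\Ops$ to members of $\mathcal G$ gives a member of $\mathcal G$.

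Consider the cells $u=(b_0,b_1)$ and $v=(b_1,b_0)$, and the digraph on $B$ with arcs $(o(u),o(v))$ for $o\in\mathcal G$. Every arc changes $\kappa$, so there are no loops. The set $\{o(u):o\in\mathcal G\}$ is closed under $\Ops$ and contains $g(u)$ and $g'(u)$. By minimality it is all of $B$. So every vertex has an outgoing arc, and there is a directed cycle.

Take the uniform distribution on labellings in $\mathcal G$ that realise the arcs of this cycle, one for each arc. It gives $u$ and $v$ the same distribution, and hence does the same for $u|_T$ and $v|_T$. Identify $u|_T$ with $v|_T$ for every $T$, adding their weights. Identified pins agree, since their distributions do. The relaxation of the new instance has value at most $\OPT(G)$. Its labellings are the labellings of $G$ with equal labels on $u$ and $v$, and none of these is optimal for $G$. So it has a gap.

All its cells whose support does not contain $Z\cup\{s\}$ are pinned. By Lemma~\ref{lem:condition}, this contradicts the maximality of $Z$.
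\end{proof}

\subsection{Gluing Gadgets with Bounded Degree}

Call a complex a \emph{cone} if the face map $K(T\cup Z)\to K(T)$ is a bijection for every $T\subseteq V$. A cone has exactly one cell for each support contained in $Z$. Each of its cells is determined by its face on the colours outside $Z$. So a cone is simple as soon as it has no parallel cells with support in $V\setminus Z$.

\begin{lemma}\label{lem:bounded}
There are constants $\nu\ge0$ and $\delta,\Delta>0$, and a polynomial-time map from the 3-CNF formulas of Section~\ref{sec:prelim} to instances $K$, with the following properties. If the formula has $n$ clauses, then:
\begin{itemize}
\item $K$ is a cone, $W(K)=O(n)$, and its weights have a constant common denominator;
\item every vertex with colour outside $Z$ lies in at most $\Delta$ cells;
\item $\OPT(K)=\nu n$ if the formula is satisfiable, and $\OPT(K)\ge(\nu+\delta)n$ if every assignment violates at least $\gamma n$ clauses.
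\end{itemize}
\end{lemma}

\begin{proof}
Since $b_0\equiv b_1$, they have the same restriction to $Z$. Let $e$ be the corresponding diagonal cell of $G_7$. We turn the star of $e$ into a cone $G^e$. It has a cell $(a,Y)$, with support $(\supp a\setminus Z)\cup Y$, for each $a$ in the star and each $Y\subseteq Z$. The face of $(a,Y)$ on $T$ is $(a|_{Z\cup T},T\cap Z)$. The cell $(a,Z)$ inherits the weights of $a$, and its pin if it has one. For $Y\ne Z$, the cell $(a,Y)$ has no weight and is pinned like the face of $a$ with the same support.

The labellings of $G^e$ are those of the star. The stars of different cells in $G_7(Z)$ can be labelled independently. So an optimal labelling of $G^e$ extends to a member of $\Ops_7$ by using the first projection on all other stars. Define its index $\xi$ through this extension. The seven projections restrict to optimal labellings of $G^e$.

Our gadget is $H=G^e[V\setminus Z,3]$. In an optimal labelling of $H$, all slices are optimal. Two slices whose indices differ only at the colour $s$ agree on every cell omitting $s$, and so do their extensions. By Lemma~\ref{lem:pivot} they have the same $\xi$. Changing one index at a time, we see that \emph{all slices have the same $\xi$}.

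Let a clause have the satisfying assignments $z^1,\dots,z^7\in\{0,1\}^3$. For $k=1,2,3$, the cell $u_k=(b_{z^1_k},\dots,b_{z^7_k})$ lies in the star of $e$. The $k$-th \emph{terminal} of $H$ is the copy of $(u_k,Z)$ with all indices equal to $k$. Different terminals share no vertex with colour outside $Z$. An optimal labelling of $H$ gives the terminals labels in $B$, and their $\kappa$-values form the satisfying assignment $z^\xi$. Conversely, the $i$-th projection is optimal and gives the $k$-th terminal the label $b_{z^i_k}$.

Take a copy of $H$ for each clause. Identify the terminals that stand for the same variable, together with their faces. Identify also the cells with support contained in $Z$ across all copies. This respects the pins: each $u_k$ contains both $b_0$ and $b_1$, so the face of a terminal on $T$ is pinned exactly when $b_0|_T=b_1|_T$, and then to that type. The result $K$ is a cone. A vertex with colour outside $Z$ lies in at most five gadgets.

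Put $\nu=\OPT(H)$, and choose $\eta>0$ so that every non-optimal labelling of $H$ costs at least $\nu+\eta$. A satisfying assignment yields a labelling of cost $\nu n$. Given any labelling, assign to each variable the $\kappa$-value of its terminal, or 0 if that label is outside $B$. The gadget of every violated clause is then labelled non-optimally. So we can take $\delta=\gamma\eta$.
\end{proof}

\subsection{Separating Parallel Cells}

We now clone vertices and share out the tuples of clones pseudorandomly among parallel cells.

\begin{lemma}\label{lem:separate}
Fix $S\subseteq V$ with $|S|\ge2$, an integer $\Delta\ge1$, and $0<\varepsilon<1$. There is a constant $N$ with the following property. Let $K$ be an instance in which every vertex with colour in $S$ lies in at most $\Delta$ cells. In polynomial time one can construct an instance $K'$ on a subcomplex of $K[S,N]$, with no parallel cells of support $S$, such that
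\[
|\OPT(K')-\OPT(K)|\le\varepsilon W(K),\qquad W(K')\le2W(K).
\]
A support with no parallel cells in $K$ has none in $K'$. If $K$ is a cone and $S\cap Z=\emptyset$, then $K'$ is a cone.
\end{lemma}

\begin{proof}
A \emph{cylinder intersection} is a set $\bigcap_{s\in S}E_s\subseteq[N]^S$, where membership in $E_s$ does not depend on coordinate $s$. There are at most $2^{|S|N^{|S|-1}}$ of them. Let $d$ be the largest size of a set $D(T)$ with $T\subseteq V$. Put $L=d^{\Delta2^{|V|}}$ and $\rho=\varepsilon/(\Delta L)$. For large $N$ there is a map $\chi\colon[N]^S\to[\Delta]$ such that, for uniformly random $j$,
\begin{equation}\label{eq:disc}
\bigl|\Pr[j\in E,\ \chi(j)=k]-\Pr[j\in E]/\Delta\bigr|\le\rho
\end{equation}
for all $k\in[\Delta]$ and all cylinder intersections $E$. Indeed, by Hoeffding's inequality a random $\chi$ violates any one of these conditions with probability at most $2\exp(-2\rho^2N^{|S|})$. Both $N$ and $\chi$ are independent of $K$.

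Give each $a\in K(S)$ a number $k_a\in[\Delta]$, so that parallel cells get different numbers. Let $K^-$ be the subcomplex of cells whose support does not contain $S$. The other cells are partitioned into the stars of the cells $a\in K(S)$, and each star has at most $\Delta$ members. To form $K'$, keep all copies of cells of $K^-$. For $a'$ in the star of $a$, keep $(a',j)$ only if $\chi(j)=k_a$, and multiply its weights by $\Delta$.

This is a subcomplex. Parallel cells in it have the same indices and come from parallel cells of $K$, which gives both claims about parallel cells. If $S\cap Z=\emptyset$, a cell with support $T\cup Z$ is kept exactly when its face on $T$ is kept, which gives the claim about cones. Inequality~\eqref{eq:disc} with $E=[N]^S$ gives $W(K')\le2W(K)$. It also shows that an optimal labelling of $K$ pulls back at cost at most $\OPT(K)+\varepsilon W(K)$.

Conversely, let $\lambda$ be a labelling of $K'$. Each $j\in[N]^S$ gives a slice $\lambda_j$ on $K^-$. Let $\phi_a(j)$ be the least cost of extending $\lambda_j$ to the star of $a$. An extension exists by Lemma~\ref{lem:extend}, so $0\le\phi_a\le W_a$, where $W_a$ is the total weight of the star. The stars can be labelled independently, so for every $j$,
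\begin{equation}\label{eq:slice}
\mathrm{cost}(\lambda_j)+\sum_a\phi_a(j)\ge\OPT(K).
\end{equation}
On the other hand,
\begin{equation}\label{eq:avg}
\mathrm{cost}(\lambda)\ge\mathbb E_j\Bigl[\mathrm{cost}(\lambda_j)+\Delta\sum_a\mathbf 1[\chi(j)=k_a]\,\phi_a(j)\Bigr].
\end{equation}
The value $\phi_a(j)$ depends only on the labels of the faces of the star that lie in $K^-$. There are at most $\Delta2^{|V|}$ such faces, and the label of each is independent of some coordinate of $j$. So $[N]^S$ is partitioned into at most $L$ cylinder intersections on which $\phi_a$ is constant. By~\eqref{eq:disc},
\[
\Delta\,\mathbb E_j\bigl[\mathbf 1[\chi(j)=k_a]\,\phi_a(j)\bigr]\ge\mathbb E_j\,\phi_a(j)-\Delta L\rho\,W_a=\mathbb E_j\,\phi_a(j)-\varepsilon W_a.
\]
With~\eqref{eq:slice} and~\eqref{eq:avg}, this gives $\mathrm{cost}(\lambda)\ge\OPT(K)-\varepsilon W(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
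Start from the cone of Lemma~\ref{lem:bounded}, and apply Lemma~\ref{lem:separate} once for each $S\subseteq V\setminus Z$ with $|S|\ge2$. There are at most $2^{|V|}$ steps. Each multiplies the size, the degree bound and the common denominator by a constant, and at most doubles the total weight. Choose $\varepsilon$ so small that the optimum changes by at most $\delta n/3$ in total.

The result is a simple instance. It is NP-hard to tell whether its optimum is at most $(\nu+\delta/3)n$ or at least $(\nu+2\delta/3)n$. Clear the denominator and apply Lemma~\ref{lem:real}. All weights are $O(n)$.
\end{proof}

\section{Recognising the Tractable Queries}\label{sec:decide}

Theorem~\ref{th:gap} ranges over arbitrarily large sets of colours. We replace its hypothesis by a finite condition. Take as sorts the sets $D_k=D([k])$ for $0\le k\le r$, with the cost functions $c_f$. Take as maps the restrictions to subsets $T\subseteq[k]$, each followed by the increasing renaming of $T$ to $[|T|]$. Call the query \emph{balanced} if, for these sorts, there is an improving distribution on commutative binary operations.

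\begin{lemma}\label{lem:balanced}
If the query is balanced, then program~\eqref{eq:lp} computes the resilience of every weighted database. Otherwise some instance has a gap.
\end{lemma}

\begin{proof}
For the first claim, order the elements of the database, and apply Theorem~\ref{th:kkr} and Lemma~\ref{lem:extend}.

Suppose the query is not balanced. Let $J$ be the labelling problem with one variable of sort $D_k$ for each unordered pair $\{d,d'\}$ of members of $D_k$. Each map $\pi$ links $\{d,d'\}$ to $\{\pi d,\pi d'\}$, and $\{d,d\}$ is pinned to $d$. The feasible assignments of $J$ are the commutative operations. The uniform distributions on the pairs solve its relaxation. By the minimax theorem, there are weights for which this solution is cheaper than every feasible assignment. This holds trivially if there is no feasible assignment.

Let $x$ be an optimal solution of the relaxation with maximal support. By convexity, every optimal solution is supported within the support of $x$. No feasible assignment $\lambda$ lies within that support, since $x+\tau(x-\lambda)$ would be a cheaper solution for small $\tau>0$.

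Let $J_N$ be the following complex over the colours $[N]$. It has a cell $(a,S)$ for each variable $a$ of sort $D_k$ and each $S\subseteq[N]$ of size $k$. Faces, pins and labels are transferred from $J$ through the increasing bijection $[k]\to S$. Then $x$ also solves the relaxation of $J_N$. Assume that no weighting of any $J_N$ has a gap. By the minimax theorem again, each $J_N$ has a random labelling under which every $c_f$, at every cell, has expectation at most its value under $x$.

By Ramsey's theorem, fix $n$ such that every labelling of $J_n$ has $r$ colours over which the label of $(a,S)$ depends only on $a$. These common labels form a feasible assignment of $J$.

Now let $\tau>0$. By Ramsey's theorem, for large $N$ there is a set $I$ of $n$ colours with the following property: for each $a$, the marginals of the random labelling at the cells $(a,S)$ with $S\subseteq I$ are within $\tau$ of each other. As $\tau\to0$, a subsequence of these marginals converges to a solution of the relaxation of $J$ that costs no more than $x$. The limit is optimal, so it vanishes outside the support of $x$. The number of cells over $I$ does not depend on $\tau$. Hence, for some small $\tau$, with positive probability all of them get labels in the support of $x$. By the choice of $n$, some feasible assignment of $J$ lies within the support of $x$, a contradiction.
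\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for resilience]
Suppose every factor has an acyclic $Q^+$ and is balanced. By Lemmas~\ref{lem:factors} and~\ref{lem:balanced}, the resilience is then the least value of program~\eqref{eq:lp} over the factors. This is case~(i). Otherwise some factor is hard, by Lemma~\ref{lem:cyclic} or by Lemma~\ref{lem:balanced} and Theorem~\ref{th:gap}. Then $Q$ is hard by Lemma~\ref{lem:factors}. The decision problem is in NP by~\eqref{eq:rewrite}.

Let $\C=\emptyset$. The factors, the sets $Q^+$ and their acyclicity are computable. Given a database, consider the subsets of members of $Q^+$, with some variables replaced by elements of $S$, that it satisfies. Their $S$-sum satisfies exactly the same ones, and so is $\sim_S$-equivalent to the database. This gives a finite list meeting every class. The types correspond to the maximal sublists whose sum is safe. Moreover, $f\in t$ iff $\W_t\cup\{f\}$ is safe, and $t|_T=t'$ iff the $T$-sum of $\W_t$ and $\W_{t'}$ is safe. So being balanced is the feasibility of a finite, computable system of linear inequalities.
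\end{proof}

\section{Algorithm for the Probabilistic Extension Problem}\label{sec:ext}

We return to an arbitrary $Q$, with factors $Q_1,\dots,Q_n$. Let $F$ be the set of facts in the PBox. Let $\Pi\subseteq[0,1]^F$ be the convex hull of the indicator vectors of the safe subsets of $F$.

\begin{lemma}\label{lem:lower}
For an admissible PBox, the lower probability is the least $\theta\in[0,1]$ such that some vector $p\in\theta\,[0,1]^F+(1-\theta)\,\Pi$ satisfies the constraints. There is no model iff there is no such $\theta$.
\end{lemma}

\begin{proof}
In a model of $\C$ that falsifies $Q$, the true facts of $F$ form a safe set. So a model of the PBox gives such a vector, with $\theta=P(Q)$. Conversely, $p$ is the mean of a distribution on subsets of $F$ that puts mass at least $1-\theta$ on safe sets. Replace each subset by its universal model, with distinct elements for all individuals of $F$. Then $P(Q)\le\theta$. If $\C=\emptyset$, we have $P(f)=p_f$. Otherwise $P(f)\ge p_f$, which suffices for an admissible PBox.
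\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for the extension problem]
Define $\Pi_k$ like $\Pi$, but for $Q_k$. Then $\Pi$ is the convex hull of the union of the $\Pi_k$. In case~(i),
\[
\Pi_k=\Bigl\{p:\ 0\le p_f\le\textstyle\sum_{t\ni f}x_{S_f,t}\text{ for all }f\in F,\text{ for some feasible }x\text{ of }\eqref{eq:lp}\Bigr\}.
\]
Indeed, both sides are polytopes closed downwards in the nonnegative orthant, and by exactness they have the same maximum for every nonnegative objective. The lower probability is therefore the value of the following linear program. Minimise $\theta$ subject to:
\begin{itemize}
\item $\theta+\sum_k\mu_k=1$, with $\theta\ge0$ and all $\mu_k\ge0$;
\item $x^k$ satisfies the constraints of~\eqref{eq:lp} for $Q_k$, with total mass $\mu_k$ in place of 1;
\item $0\le p_f\le\theta+\sum_k\sum_{t\ni f}x^k_{S_f,t}$ for all $f\in F$, and $p$ satisfies the PBox.
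\end{itemize}

In case~(ii), take a database with weights $w_f$ of total $W$, and a number $k\ge0$. The PBox with the single constraint $\sum_fw_fP(f)\ge W-k$ is admissible and has a model. It gives lower probability 0 iff some safe subset has weight at least $W-k$, that is, iff the resilience is at most $k$. For membership in NP, Carath\'eodory's theorem allows us to guess $|F|+1$ safe sets and solve for their probabilities, as in \citet{Fin19}.
\end{proof}

In case~(ii), the problem remains NP-hard under Turing reductions when all constraints have the form $P(f)\ge p_f$. Such a PBox has lower probability 0 iff $p\in\Pi$. After discarding the facts that are unsafe on their own, $\Pi$ contains the origin and all unit vectors. A membership oracle for a bounded convex body with a known inscribed ball allows approximate linear optimisation in polynomial time \citep[Section~4.3]{GLS88}. Rounding the optimum gives the resilience.

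\section{Conclusions and Further Work}\label{sec:conc}

For a fixed UCQ without constants, alone or mediated by an \ELH\ CBox, we have shown that bag resilience and the extension problem for admissible PBoxes are either solved by a linear program over types or NP-hard. Without a CBox, one can decide which case applies.

Our reductions use weights, so they do not classify resilience under set semantics. We have not treated constants, nominals or role compositions. In the presence of a CBox, we have not treated constraints that bound probabilities from above, nor the computability of the types. It would also be useful to know the complexity of testing the criterion, and whether the balanced queries have a syntactic description.

\begin{thebibliography}{99}
\small
\bibitem[Alimonti and Kann(2000)]{AK00} Alimonti, P. and V. Kann (2000). Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237.
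\bibitem[Amarilli et~al.(2025)]{AGMM25} Amarilli, A., W. Gatterbauer, N. Makhija, and M. Monet (2025). Resilience for regular path queries: Towards a complexity classification. In \emph{PODS}.
\bibitem[Baader et~al.(2005)]{BBL05} Baader, F., S. Brandt, and C. Lutz (2005). Pushing the EL envelope. In \emph{IJCAI}.
\bibitem[Barto and Kozik(2012)]{BK12} Barto, L. and M. Kozik (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science} 8(1).
\bibitem[Beeri et~al.(1983)]{BFMY83} Beeri, C., R. Fagin, D. Maier, and M. Yannakakis (1983). On the desirability of acyclic database schemes. \emph{Journal of the ACM} 30(3).
\bibitem[Bodirsky and Semani\v{s}inov\'a(2026)]{BS26} Bodirsky, M. and \v{Z}. Semani\v{s}inov\'a (2026). The complexity of resilience for digraph queries. arXiv:2601.05346.
\bibitem[Bodirsky et~al.(2024)]{BSL24} Bodirsky, M., \v{Z}. Semani\v{s}inov\'a, and C. Lutz (2024). The complexity of resilience problems via valued constraint satisfaction problems. In \emph{LICS}.
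\bibitem[Bulatov and Jeavons(2001)]{BJ01} Bulatov, A. and P. Jeavons (2001). Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden.
\bibitem[Dalvi and Suciu(2012)]{DS12} Dalvi, N. and D. Suciu (2012). The dichotomy of probabilistic inference for unions of conjunctive queries. \emph{Journal of the ACM} 59(6).
\bibitem[Feder and Vardi(1998)]{FV98} Feder, T. and M. Y. Vardi (1998). The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM Journal on Computing} 28(1).
\bibitem[Feige(1998)]{Fei98} Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4).
\bibitem[Finger(2019)]{Fin19} Finger, M. (2019). Extending description logic EL++ with linear constraints on the probability of axioms. arXiv:1908.10405.
\bibitem[Freire et~al.(2015)]{FGIM15} Freire, C., W. Gatterbauer, N. Immerman, and A. Meliou (2015). The complexity of resilience and responsibility for self-join-free conjunctive queries. \emph{PVLDB} 9(3).
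\bibitem[Freire et~al.(2020)]{FGIM20} Freire, C., W. Gatterbauer, N. Immerman, and A. Meliou (2020). New results for the complexity of resilience for binary conjunctive queries with self-joins. In \emph{PODS}.
\bibitem[Gr\"otschel et~al.(1988)]{GLS88} Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Kolmogorov et~al.(2017)]{KKR17} Kolmogorov, V., A. Krokhin, and M. Rol\'inek (2017). The complexity of general-valued CSPs. \emph{SIAM Journal on Computing} 46(3).
\bibitem[Kolmogorov et~al.(2015)]{KTZ15} Kolmogorov, V., J. Thapper, and S. \v{Z}ivn\'y (2015). The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing} 44(1).
\bibitem[Kozik and Ochremiak(2015)]{KO15} Kozik, M. and J. Ochremiak (2015). Algebraic properties of valued constraint satisfaction problem. In \emph{ICALP}.
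\bibitem[Lutz et~al.(2009)]{LTW09} Lutz, C., D. Toman, and F. Wolter (2009). Conjunctive query answering in the description logic EL using a relational database system. In \emph{IJCAI}.
\bibitem[Makhija and Gatterbauer(2023)]{MG23} Makhija, N. and W. Gatterbauer (2023). A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. \emph{Proceedings of the ACM on Management of Data} 1(4).
\bibitem[Tucker(1956)]{Tuc56} Tucker, A. W. (1956). Dual systems of homogeneous linear relations. In \emph{Linear Inequalities and Related Systems}. Princeton University Press.
\end{thebibliography}

\end{document}
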